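\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dom}{dom}

\title{Safe Screening without Curvature and the Price of Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converging safe screening rules rely on a known strong concavity constant of the dual problem. This excludes nonsmooth losses, and with them quantile regression, the $\ell_1$-SVM and linear programming. We remove the requirement. We give randomized tests that certify, on every convex problem and with any prescribed confidence, that a ball contains all solutions. When the dual solution is unique, they identify the active set once the solver reaches accuracy of order $\delta/\sqrt n$, where $\delta$ is the margin and $n$ the number of observations. For linearly convergent splitting methods, a nonlinear power iteration confines the overhead to the logarithm in the iteration count. Both concessions are necessary. A rule that is safe for all convex losses must, in the worst case, reach accuracy $\delta/\sqrt n$ up to a logarithm. A rule that never errs needs $\Omega(n)$ matrix-vector products on well conditioned problems where $O(\log n)$ suffice for ours.
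\end{abstract}

\section{Introduction}

A sparse estimator uses few of the available features, and a solver that knew which ones could ignore the rest. Safe screening rules \cite{EVR} provide this knowledge with a proof. They enclose the dual solution in a region and discard each feature that is inactive throughout the region. The most effective regions shrink as the solver progresses \cite{FGS,NFGS,Raj}. Their convergence rests on one inequality: if the dual objective is $\mu$-strongly concave, a duality gap $\eps$ places the dual solution within $\sqrt{2\eps/\mu}$ of the current dual point. The constant $\mu$ must be known, at least locally \cite{DSF}. For piecewise linear problems it is zero. Such problems do satisfy error bounds, but the constants depend on the unknown solution.

Ndiaye, Fercoq and Salmon \cite{NFS} raise two questions: which problems admit safe screening, and how efficient can it be? For smooth losses, they show that the time needed to identify the active set is governed by the rate of the solver and by a margin $\delta_\Z$. For a loss that is merely Lipschitz, their safe region is a fixed ball that never shrinks. We take up both questions for general convex losses. Our contributions are the following.
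\begin{itemize}
\item We construct safe balls for every convex problem, without any smoothness, curvature or error bound constant. They fail with probability at most $\tau$. This probability refers only to the random choices of the rule: the data are arbitrary, and the guarantee concerns the exact solutions of the original problem.
\item We bound the identification time by the rate of the solver, whenever the dual solution is unique. The margin $\delta_\Z$ is replaced by $\delta_\Z/\sqrt n$ (Theorem~\ref{th:any}). A linearly convergent splitting method can moreover certify its own distance to the solution, with no duality gap and no knowledge of its rate (Theorem~\ref{th:linear}).
\item We prove that neither the factor $\sqrt n$ (Theorem~\ref{th:sqrt}) nor the positive failure probability (Theorem~\ref{th:zero}) can be avoided.
\end{itemize}

\paragraph{Notation.}
The design matrix $X\in\R^{n\times p}$ has columns $X_j$, and $X_g$ collects the columns of a group $g$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\B(c,r)$ for a closed ball, $e_j$ for a coordinate vector and $\one$ for the all-ones vector. The conjugate and subdifferential of $f$ are $f^*$ and $\partial f$.

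\section{General framework}

Let $f$ and $\Omega(\beta)=\sum_g\Omega_g(\beta_g)$ be proper, closed and convex. We minimize $P$ and maximize $D$, where
\[
P(\beta)=f(X\beta)+\Omega(\beta),\qquad D(\theta)=-f^*(-\theta)-\Omega^*(X^\top\theta).
\]
Our only standing assumption is that both problems have solutions and the same value. The set of dual solutions is $\hat\Theta$.

\subsection{Identification rules}

Fix a point $\beta_g^\star$ for each group, and let $C_g$ be the interior of $\partial\Omega_g(\beta_g^\star)$. For $\Omega=\lambda\|\cdot\|_1$ one takes $\beta_j^\star=0$ and $C_j=(-\lambda,\lambda)$. The screening principle of \cite{NFS} states that if $X_g^\top\hat\theta\in C_g$ for a dual solution $\hat\theta$, then $\hat\beta_g=\beta_g^\star$ in every primal solution.

A ball $\B$ \emph{discards} $g$ if $X_g^\top\B\subset C_g$, and is \emph{safe} if it contains $\hat\Theta$. The inactive set is $\Z=\{g: X_g^\top\hat\Theta\subset C_g\}$. When $\hat\Theta=\{\hat\theta\}$, the margin is
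\[
\delta_\Z=\tfrac12\sup\{r:\ \B(\hat\theta,r)\text{ discards every }g\in\Z\}>0,
\]
which we assume finite. A safe ball of radius $r<\delta_\Z$ lies in $\B(\hat\theta,2r)$, so it discards exactly $\Z$. We then say that the active set is identified.

\begin{definition}
Let $0\le\tau\le1/2$. A randomized rule is \emph{$\tau$-safe} on a class of problems if, on each problem of the class, the probability that it ever discards a group with $\hat\beta_g\ne\beta_g^\star$ for some solution $\hat\beta$ is at most $\tau$.
\end{definition}

Randomness enters our rules through one standard fact.

\begin{lemma}\label{lm:small}
Let $u$ be uniform on the unit sphere of $\R^d$, $v\neq0$ and $0<t<1$. Then $|\ip uv|\le t\|v\|/\sqrt d$ with probability at most $t$.
\end{lemma}
\begin{proof}
The probability is $0$ for $d=1$ and $\frac2\pi\arcsin(t/\sqrt2)$ for $d=2$. For $d\ge3$, a coordinate of $u$ has density at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$.
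\end{proof}

\subsection{Examples}

\paragraph{Piecewise linear losses.} With an $\ell_1$ penalty, least absolute deviations, quantile regression and the hinge loss all have a dual objective that is linear on a polytope. It has no curvature, even locally.

\paragraph{Equality constraints.} If $f$ is the indicator of a point, we obtain basis pursuit and linear programming. The iterates of first-order methods are then usually infeasible, so their duality gap is infinite. Section~\ref{sec:restart} covers this case.

\section{Explicit safe regions}

\subsection{The perturbation test}

For $\xi\in\R^n$, consider the shifted problem
\[
P_\xi(\beta)=f(X\beta-\xi)+\Omega(\beta),\qquad D_\xi(\theta)=D(\theta)+\ip\xi\theta,
\]
and put $\Gap_\xi(\beta,\theta)=P_\xi(\beta)-D_\xi(\theta)$. In regression, this adds $\xi$ to the observations. The gap of the shifted problem locates the solutions of the original one in the direction $\xi$.

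\begin{lemma}\label{lm:key}
For all $\xi$, $\beta$, $\theta\in\dom D$ and $\hat\theta\in\hat\Theta$, we have $\ip\xi{\hat\theta-\theta}\le\Gap_\xi(\beta,\theta)$.
\end{lemma}
\begin{proof}
By weak duality, $P_\xi(\beta)\ge D(\hat\theta)+\ip\xi{\hat\theta}\ge D(\theta)+\ip\xi{\hat\theta}$.
\end{proof}

\begin{definition}[Perturbation test]
The inputs are $\theta\in\dom D$, a radius $r>0$, a tolerance $\eps>0$ and a level $t\in(0,1)$. Draw $\xi$ uniformly on the sphere of radius $3\eps\sqrt n/(tr)$. Run a solver on $P_{\xi}$ and $P_{-\xi}$ to obtain $\beta_+$ and $\beta_-$. Accept the ball $\B(\theta,r)$ if
\[
\Gap_{\xi}(\beta_+,\theta)\le3\eps\quad\text{and}\quad\Gap_{-\xi}(\beta_-,\theta)\le3\eps .
\]
\end{definition}

For the analysis, let $K_\eps=\{\theta:D(\theta)\ge\max D-\eps\}$ and let $\Delta(\eps)$ be its diameter. The test has no access to $\Delta$. By concavity,
\begin{equation}\label{eq:shrink}
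\hat\theta+(K_{a\eps}-\hat\theta)/a\subset K_\eps\qquad(a\ge1,\ \hat\theta\in\hat\Theta).
\end{equation}
In particular $\Delta(\eps/2)\ge\Delta(\eps)/2$. If the dual solution is unique, the level sets of the closed concave function $D$ are compact, so $\Delta(\eps)\to0$ as $\eps\to0$.

\begin{proposition}\label{pr:tilt}
(i) If $\B(\theta,r)$ is not safe, it is accepted with probability at most $t$, however $\beta_\pm$ are produced.

(ii) If $\theta\in K_\eps$, both shifted problems are solved to duality gap $\eps$, and $r\ge3\sqrt n\,\Delta(\eps)/t$, then the ball is accepted.
\end{proposition}
\begin{proof}
(i) Fix $\hat\theta\in\hat\Theta$ such that $v=\hat\theta-\theta$ has norm greater than $r$. By Lemma~\ref{lm:key}, acceptance implies $|\ip\xi v|\le3\eps$, that is, $|\ip{\xi/\|\xi\|}v|\le tr/\sqrt n$. Lemma~\ref{lm:small} applies.

(ii) The condition on $r$ reads $\|\xi\|\Delta(\eps)\le\eps$. Let $\zeta$ satisfy $\Gap_\xi(\beta_+,\zeta)\le\eps$, and write $D(\zeta)=\max D-a\eps$. Then $\|\zeta-\theta\|\le(1+a)\Delta(\eps)$: this is clear for $a\le1$, and follows from \eqref{eq:shrink} for $a>1$. Hence
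\begin{align*}
\Gap_\xi(\beta_+,\theta)&=\Gap_\xi(\beta_+,\zeta)+D(\zeta)-D(\theta)+\ip\xi{\zeta-\theta}\\
&\le\eps+(1-a)\eps+(1+a)\eps=3\eps .
\end{align*}
The same argument applies to $-\xi$.
\end{proof}

When the dual solution is not unique, safe balls cannot shrink to a point. Lemma~\ref{lm:key} can still be used one feature at a time. It then discards exactly the features whose absence is stable under small changes of the data.

\begin{proposition}\label{pr:which}
Let $f$ be finite and $\Omega=\lambda\|\cdot\|_1$. If $j\in\Z$, Lemma~\ref{lm:key} with $\xi=\pm\sigma X_j$ certifies this for all small $\sigma>0$, provided the original and shifted problems are solved to gap $\sigma^2$. If $j\notin\Z$, there are arbitrarily small $\xi$ such that $P_\xi$ has a solution with $\beta_j\ne0$.
\end{proposition}
\begin{proof}
The function $\phi(\xi)=\inf P_\xi$ is finite and convex, with $\phi^*=-D$ and $\partial\phi(0)=\hat\Theta$. For $h=\pm X_j$, Lemma~\ref{lm:key} bounds $\ip h{\hat\theta}$ by $(P_{\sigma h}(\beta)-D(\theta))/\sigma$. This bound tends to $\phi'(0;h)=\max_{\hat\Theta}\ip h\cdot$, which is less than $\lambda$ if $j\in\Z$. If $j\notin\Z$, then $X_j^\top\hat\theta=\varsigma\lambda$ for some $\hat\theta\in\hat\Theta$ and sign $\varsigma$. The pair $(\hat\beta+\sigma\varsigma e_j,\hat\theta)$ satisfies the optimality conditions for $\xi=\sigma\varsigma X_j$, and $\varsigma\hat\beta_j+\sigma>0$.
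\end{proof}

\subsection{The restart test}\label{sec:restart}

The second test leaves the problem unchanged and uses no objective values. Let $\mathcal S\subset\R^d$ be a nonempty solution set, and let $S_k(a)$ be the $k$-th iterate of a solver started at $a$. We assume the Fej\'er property
\begin{equation}\label{eq:fejer}
\|S_k(a)-\hat z\|\le\|a-\hat z\|\qquad\text{for all }a,\ k\text{ and }\hat z\in\mathcal S .
\end{equation}
It holds for the iteration of any nonexpansive map with fixed point set $\mathcal S$, and it survives averaging and restarting. This includes the proximal point, proximal gradient and Douglas--Rachford methods. The test therefore applies to general monotone inclusions.

\begin{definition}[Restart test]
The inputs are a center $z$, an amplitude $\rho>0$, a level $t\in(0,1)$ and an iteration budget. Put $M=\lceil\log_2(\sqrt d/t)\rceil$. A \emph{chain} from a unit vector $u_0$ performs the following steps for $i=0,\dots,M-1$.
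\begin{enumerate}
\item Start the solver at $z+\rho u_i$ and wait for an iterate $z+w_i$ with $\|w_i\|\le\rho/4$.
\item Set $u_{i+1}=w_i/\|w_i\|$, or any unit vector if $w_i=0$.
\end{enumerate}
Draw $u$ uniformly on the unit sphere. Accept the ball $\B(z,\rho\sqrt d/t)$ if the chains from $u$ and $-u$ are both completed within the budget.
\end{definition}

A chain is a power iteration for the solver. Although the solver is nonlinear, a distant solution forces the directions $u_i$ to align with it at a geometric rate.

\begin{proposition}\label{pr:kick}
(i) If $\mathcal S\not\subset\B(z,\rho\sqrt d/t)$, the ball is accepted with probability at most $t$.

(ii) Suppose that $\mathcal S=\{\hat z\}$, that $\|z-\hat z\|\le\rho/8$, and that $S_k$ maps $\B(\hat z,2\rho)$ into $\B(\hat z,\rho/8)$. Then the ball is accepted if the budget is at least $2Mk$.
\end{proposition}
\begin{proof}
(i) Fix $\hat z\in\mathcal S$ such that $v=\hat z-z$ satisfies $\|v\|>\rho\sqrt d/t$. Write $\alpha_i=\ip{u_i}v$. By Lemma~\ref{lm:small}, with probability at least $1-t$, one of the two chains has
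\[
\alpha_0>t\|v\|/\sqrt d>\rho .
\]
Suppose that $\alpha_i\ge\rho$ and that round $i$ of this chain is completed. By \eqref{eq:fejer}, $\|w_i-v\|^2\le\|\rho u_i-v\|^2$, which gives
\[
2\ip{w_i}v\ge2\rho\alpha_i-\rho^2+\|w_i\|^2\ge\rho\alpha_i .
\]
Thus $w_i\ne0$, and $\|w_i\|\le\rho/4$ yields $\alpha_{i+1}\ge2\alpha_i$. A completed chain would have $\alpha_M>2^Mt\|v\|/\sqrt d\ge\|v\|$. This is impossible for a unit vector $u_M$.

(ii) Each run starts in $\B(\hat z,2\rho)$. After $k$ iterations it is within $\rho/8$ of $\hat z$, hence within $\rho/4$ of $z$.
\end{proof}

\begin{remark}[Primal-dual methods]\label{rk:pdhg}
The primal-dual hybrid gradient method (PDHG) \cite{CP} acts on $z=(\beta,\theta)$, so $d=n+p$. It satisfies \eqref{eq:fejer} in a norm $\|z\|_Q=\ip z{Qz}^{1/2}$ \cite{HY}. The matrix $Q$ is explicit, with condition number at most $3$ when both step sizes are $1/(2\|X\|)$. One runs the test in this norm, with $u_0=\pm u/\|u\|_Q$ and $3d$ in place of $d$. Lemma~\ref{lm:small} applied to $Qv$ gives $|\ip{u_0}{Qv}|>t\|v\|_Q/\sqrt{3d}$ with probability at least $1-t$, and the rest of the proof is unchanged. No factorization is needed.
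\end{remark}

\section{How long does identification take when the curvature is unknown?}

\subsection{Arbitrary solvers}

Suppose that the solver reaches duality gap $\eps$ on $P_\xi$ within $T(\eps)$ iterations for all $\|\xi\|\le\eta$, where $T$ is nonincreasing. The rule below does not need to know $T$.

Choose $\tau\in(0,1/2]$ and an initial radius $r_1$. Put $\eps_\ell=2^{-\ell}\eta r_1/(3\sqrt n)$ and $m_\ell=\lceil\log_2(\ell(\ell+1)/\tau)\rceil$. Stage $\ell\ge1$ has three steps.
\begin{enumerate}
\item Solve the original problem to gap $\eps_\ell$, obtaining a dual point $\theta_\ell$.
\item Run $m_\ell$ independent perturbation tests with inputs $(\theta_\ell,r_\ell,\eps_\ell,1/2)$, solving the shifted problems to gap $\eps_\ell$.
\item If all accept, screen with $\B(\theta_\ell,r_\ell)$ and set $r_{\ell+1}=r_\ell/2$. Otherwise set $r_{\ell+1}=r_\ell$.
\end{enumerate}

\begin{theorem}\label{th:any}
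On every problem, with probability at least $1-\tau$, all the balls used for screening are safe. Suppose that the dual solution is unique and $r_1\ge\delta_\Z$. Let $\eps_\star>0$ be any number such that
\[
\Delta(\eps_\star)+\frac{\eps_\star}{\eta}<\frac{\delta_\Z}{12\sqrt n},
\]
and put $L=\lceil\log_2(\eps_0/\eps_\star)\rceil$. On the same event, the active set is identified after at most
\[
(2m_L+1)\sum_{\ell\le L}T(\eps_\ell)\ \le\ (2m_L+1)\,L\;T(\eps_\star/2)
\]
iterations in total.
\end{theorem}
\begin{proof}
Given the past and $\theta_\ell$, an unsafe ball passes stage $\ell$ with probability at most $2^{-m_\ell}\le\tau/(\ell(\ell+1))$. These bounds sum to $\tau$.

Since $r_\ell\ge2^{1-\ell}r_1$, each shift has norm $6\sqrt n\,\eps_\ell/r_\ell\le\eta$. Stage $\ell$ therefore costs at most $(2m_\ell+1)T(\eps_\ell)$ iterations. Put $\omega_\ell=6\sqrt n\,\Delta(\eps_\ell)$, so that $\omega_\ell\ge\omega_{\ell-1}/2$. We claim that
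\[
r_{\ell+1}\le\max(2^{-\ell}r_1,\ \omega_\ell)\qquad(\ell\ge0).
\]
This is clear for $\ell=0$. If stage $\ell$ rejects, Proposition~\ref{pr:tilt}(ii) gives $r_{\ell+1}=r_\ell<\omega_\ell$. If it accepts, induction gives $r_{\ell+1}\le\max(2^{-\ell}r_1,\omega_{\ell-1}/2)$. This proves the claim.

Now $\eps_\star/2<\eps_L\le\eps_\star$, so $\omega_L<\delta_\Z/2$ and $2^{-L}r_1=3\sqrt n\,\eps_L/\eta<\delta_\Z/2$. Hence $r_{L+1}<\delta_\Z/2<r_1$. Some stage has therefore accepted, and the last accepted ball has radius $2r_{L+1}<\delta_\Z$.
\end{proof}

\paragraph{Quadratic growth.} If $\max D-D(\theta)\ge\frac\mu2\|\theta-\hat\theta\|^2$, one can take $\eps_\star$ of order $\min(\mu\delta_\Z^2/n,\ \eta\delta_\Z/\sqrt n)$. The gap safe rule needs a gap of order $\mu\delta_\Z^2$ \cite{NFS}, but it must be given $\mu$.

\paragraph{Piecewise linear problems.} If $f$ and $\Omega$ are polyhedral and $\hat\theta$ is unique, then $\max D-D(\theta)\ge\mu\|\theta-\hat\theta\|$ for some $\mu>0$. One can take $\eps_\star$ of order $\min(\mu,\eta)\,\delta_\Z/\sqrt n$, which is linear in the margin.

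\paragraph{Almost all observations.} For finite $f$, the dual solutions of $P_\xi$ form the set $\partial\phi(\xi)$. A finite convex function is differentiable almost everywhere. Thus, for any regression loss, design and regularizer, the uniqueness assumption holds for almost every vector of observations.

\subsection{Linearly convergent solvers}

Consider a solver satisfying \eqref{eq:fejer}, a starting point $z_0$ and $\tau\in(0,1/2]$. At stage $\ell\ge1$, put $k=2^\ell$ and compute $z_\ell=S_k(z_{\ell-1})$. Run the restart test with center $z_\ell$, level $\tau/k$, budget $k$ and amplitude
\[
\rho_\ell=\|z_\ell-z_{\ell-1}\|+2^{-k}.
\]
The only parameter of this procedure is $\tau$.

\begin{theorem}\label{th:linear}
With probability at least $1-\tau$, every accepted ball contains $\mathcal S$. Suppose that $\mathcal S=\{\hat z\}$, that $\|z_0-\hat z\|\le R$, and that for some integer $H\ge1$,
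\[
\|S_k(a)-\hat z\|\le2^{-\lfloor k/H\rfloor}\|a-\hat z\|\qquad\text{for all }k\text{ and }a\in\B(\hat z,R).
\]
Then, for every $r\in(0,R]$, a ball of radius at most $r$ is accepted within
\[
O\Big(H\log\frac{(1+R)Hd}{\tau r}\Big)
\]
iterations in total. The implied constant is absolute.
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{pr:kick}(i), since the levels sum to $\tau$. Let $k=2^\ell$ be the least power of two such that
\begin{equation}\label{eq:k}
k\ge8H\Big\lceil\log_2\frac{(4R+1)\sqrt d\,k}{\tau r}\Big\rceil .
\end{equation}
It has the stated order, and the first $\ell$ stages cost at most $4k$ iterations. We show that stage $\ell$ accepts a ball of radius at most $r$.

The errors $E_i=\|z_i-\hat z\|$ are nonincreasing. Since $k\ge4H$, we have $E_\ell\le E_{\ell-1}/16$, so $\rho_\ell\ge E_{\ell-1}-E_\ell\ge8E_\ell$. Also
\[
\rho_\ell\le2E_{\ell-1}+2^{-k}\le(4R+1)\,2^{-k/(2H)} .
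\]
By \eqref{eq:k}, the tested radius $\rho_\ell\sqrt d\,k/\tau$ is at most $r$. In particular $2\rho_\ell\le R$, so $S_{4H}$ maps $\B(\hat z,2\rho_\ell)$ into $\B(\hat z,\rho_\ell/8)$. Finally, \eqref{eq:k} gives $k\ge8HM$ for $M=\lceil\log_2(\sqrt d\,k/\tau)\rceil$. Proposition~\ref{pr:kick}(ii) applies.
\end{proof}

Under the same hypothesis, the bound for merely reaching distance $r$ is $H\lceil\log_2(R/r)\rceil$. Up to a constant factor, certification only changes the argument of the logarithm. PDHG converges linearly on bounded sets for piecewise linear-quadratic problems (see \cite{Fer}). When such a problem has a unique primal-dual solution, Theorem~\ref{th:linear} and Remark~\ref{rk:pdhg}, with $r$ of order $\delta_\Z$, give safe identification. This includes every linear program with unique primal and dual solutions.

\section{Can a safe rule do better?}

\subsection{The factor $\sqrt n$ is necessary}

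Call a rule \emph{universal} if it knows $X$ and $\Omega$ and accesses the loss through an oracle. Each call returns a triple $(z,f(z),s)$ with $s\in\partial f(z)$. The rule prescribes one of $z$, $s$, or $z+\gamma s$ for some $\gamma>0$. This covers values, subgradients and proximal maps of both $f$ and $f^*$. Safety is required for all finite convex losses, whatever valid answers the oracle gives. Our rules are universal when the solver accesses $f$ in this way.

The next result shows that such a rule must oversolve even the Lasso.

\begin{theorem}\label{th:sqrt}
Let $N\ge2$, $k\ge1$ and $\delta>0$. There are $q=O(Nk^2)$ unit vectors $a_j\in\R^N$ with the following property. Take any Lasso problem $\frac12\|y_0-X_0\beta\|^2+\lambda\|\beta\|_1$ with $N$ observations and dual solution $\hat\theta_0$. Append $N$ zero rows to $X_0$ and $y_0$, so that $n=2N$. Append the $q$ features $(0,\lambda a_j/\delta)$, all of which are discarded by any safe ball of radius less than $\delta/2$.

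Run a $\tau$-safe universal rule on this problem for at most $k$ oracle calls. With probability at least $1-4\tau$, either it discards fewer than half of the new features, or it has produced a subgradient $s=(s_0,s_1)\in\R^N\times\R^N$ with
\begin{equation}\label{eq:close}
\|{-s_0}-\hat\theta_0\|\le\delta\sqrt{8\log(8k)/N}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha=\sqrt{2\log(8k)/N}$. We use two classical facts. First, a cap $\{a:\ip ae>\alpha\}$ with $\|e\|=1$ has uniform measure at most $\exp(-N\alpha^2/2)=1/(8k)$ on the unit sphere \cite{Ball}. Second, for $q$ independent samples in $\R^N$, the largest deviation between frequency and probability over all half-spaces has expectation $O(\sqrt{N/q})$ \cite[Section~8.3]{Ver}. Hence there are $q=O(Nk^2)$ pairwise non-collinear unit vectors such that
\begin{equation}\label{eq:caps}
\#\{j:\ip{a_j}x<-\alpha\|x\|\}\le q/(4k)\qquad\text{for all }x\in\R^N .
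\end{equation}
Choose $c\in(\delta,2\delta)$ with $c|\ip{a_i}{a_j}|\le\delta$ for $i\ne j$, and put $\eps=(4\delta^2-c^2)\alpha^2/2$.

Let $\hat\beta_0$ solve the given Lasso, with value $P^*$, and put $\hat u=X_0\hat\beta_0=y_0-\hat\theta_0$. At $z=(u,x)$, the loss of the enlarged problem is
\[
f(u,x)=\Lambda(u)+\tfrac12\|u-\hat u\|^2+\tfrac12\|x\|^2,\qquad
\Lambda(u)=\tfrac12\|\hat\theta_0\|^2-\ip{\hat\theta_0}{u-\hat u}.
\]
For each $j$, define a competing loss by adding one affine piece:
\[
f_j=\max(f,\psi_j),\qquad\psi_j(u,x)=\Lambda(u)+\eps-c\ip{a_j}x .
\]

\emph{Feature $j$ is needed under $f_j$.} After rescaling the new coefficients, the objective is the coercive function
\[
f_j\Big(X_0\beta,\sum_ib_ia_i\Big)+\lambda\|\beta\|_1+\delta\|b\|_1 .
\]
The optimality of $\hat\beta_0$ gives $\Lambda(X_0\beta)+\lambda\|\beta\|_1\ge P^*$ for all $\beta$. If $b_j=0$, the bound $f_j\ge\psi_j$ and the choice of $c$ show that the objective is at least $P^*+\eps$. At $(\hat\beta_0,\sigma e_j)$ it equals $P^*+\max(\sigma^2/2,\eps-c\sigma)+\delta\sigma$, which is smaller for small $\sigma>0$. So every solution has $b_j\ne0$.

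\emph{Inaccurate calls do not reveal the new piece.} If $\|u-\hat u\|>2\delta\alpha$ and $\ip{a_j}x\ge-\alpha\|x\|$, then
\[
f(u,x)-\psi_j(u,x)>2\delta^2\alpha^2+\tfrac12\|x\|^2-c\alpha\|x\|-\eps\ge0 .
\]
Then $f_j=f$ near $(u,x)$, and the triple returned for $f$ is valid for $f_j$. Equip $f_j$ with an oracle that returns the answer for $f$ whenever it is valid.

Since $s_0=u-y_0$, inequality \eqref{eq:close} says that $\|u-\hat u\|\le2\delta\alpha$. Let $\mathcal E$ be the event that the rule discards at least $q/2$ new features while no call satisfies \eqref{eq:close}. On $\mathcal E$, by \eqref{eq:caps}, at least $q/4$ discarded indices $j$ have $f>\psi_j$ at every returned point. For each of them, the run on $f_j$ with the same random choices is identical and wrongly discards $j$. Summing over $j$ gives $\frac q4\Pr(\mathcal E)\le q\tau$.
\end{proof}

Neither the new columns nor the oracle for the squared loss involves $X_0$. The rule must therefore do all the work with $X_0$ that is needed to generate a point satisfying \eqref{eq:close}, for an arbitrary Lasso problem. This matches the accuracy in Theorem~\ref{th:any} up to a factor of order $\sqrt{\log(8k)}$, whatever the rate of the solver.

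\begin{remark}[The role of uniqueness]\label{rk:nonunique}
Without uniqueness, a cost proportional to the number of features, as in Proposition~\ref{pr:which}, cannot be avoided. In the proof, take $q=N$, $a_j=e_j$ and $c=2\delta$, and replace $\frac12\|x\|^2$ by $\frac\delta2\|x\|$. Then $\hat\Theta=\{\hat\theta_0\}\times\B(0,\delta/2)$, and the new features lie in $\Z$. Feature $j$ is still needed under $f_j$, for every $\eps>0$. We have $f-\psi_j\ge\frac12\|u-\hat u\|^2-\eps$ unless $|x_j|>\|x\|/4$, which holds for at most $16$ indices per call. Let $\eps\to0$ in the final count. With probability at least $1-4\tau$, a rule making at most $N/64$ calls either finds $\hat u$ exactly or discards fewer than half of the new features.
\end{remark}

\subsection{A positive failure probability is necessary}

We now fix the loss and count products with the design matrix and its transpose. Consider the least absolute deviation Lasso with $X=[A,\frac12I]\in\R^{n\times2n}$:
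\begin{equation}\label{eq:lad}
\min_{\beta,b\in\R^n}\ \|\one-A\beta-\tfrac12b\|_1+\tfrac14\|\beta\|_1+\tfrac14\|b\|_1 .
\end{equation}
Its dual maximizes $\ip\one\theta$ subject to $\|\theta\|_\infty\le1$, $\|A^\top\theta\|_\infty\le\frac14$, and one constraint $|\theta_j|\le\frac12$ for each variable $b_j$. Rules are assumed measurable, see $A$ only through products, and must be safe for all $\|A\|<2$.

Let $\mathcal U$ be the nonempty open set of matrices with singular values in $(1/2,2)$ such that all entries of $A^{-1}\one$ and $A^{-\top}\one$ lie in $(0.9,1.1)$. For $A\in\mathcal U$, complementary slackness shows that the unique solutions are
\[
\hat\beta=A^{-1}\one,\qquad\hat b=0,\qquad\hat\theta=\tfrac14A^{-\top}\one .
\]
The $n$ variables $b_j$ are inactive, and $\delta_\Z>1/10$.

\begin{theorem}\label{th:zero}
(i) For $0<\tau\le1/2$, there is a $\tau$-safe rule that discards all $n$ inactive features with $O(\log(n/\tau))$ products, for every $A\in\mathcal U$.

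(ii) For any $0$-safe rule and almost every $A\in\mathcal U$, almost surely at most $10(k+2)$ inactive features are discarded after $k$ products.
\end{theorem}

\begin{proof}
(i) For $A\in\mathcal U$ and dual feasible $\theta$,
\[
\ip\one{\hat\theta-\theta}=\ip{\hat\beta}{\tfrac14\one-A^\top\theta}\ge0.9\,\|A^\top(\hat\theta-\theta)\|_1\ge0.45\,\|\hat\theta-\theta\| .
\]
So $\Delta(\eps)\le5\eps$. Use one perturbation test with $r=1/10$, $t=\tau$ and $\eps=\tau/(300\sqrt n)$. Then $\|\xi\|=1/10$, so the vectors $A^{-1}(\one\pm\xi)$ are positive and solve the shifted problems with $b=0$. These vectors and $\hat\theta$ solve linear systems of condition number at most $4$. A fixed number $O(\log(n/\tau))$ of gradient steps, followed by rescaling $\theta$ to make it feasible, meets the requirements of Proposition~\ref{pr:tilt}(ii). The accepted ball contains $\hat\theta$ and has radius less than $\delta_\Z$. Proposition~\ref{pr:tilt}(i) gives safety for all $A$.

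(ii) We may assume $10(k+2)<n$. Draw $A$ with independent standard Gaussian entries, a law with the same null sets as Lebesgue measure. Let $V$ and $W$ be the spans of the vectors multiplied by $A$ and by $A^\top$, so $\dim V+\dim W\le k$. Condition on the transcript, including the random choices of the rule. Then $A$ is Gaussian with full support on the affine space
\[
\mathcal T=\{A':\ A'x=Ax\text{ for }x\in V,\quad A'^\top w=A^\top w\text{ for }w\in W\}.
\]

\emph{Step 1: the exact solutions are not found.} Given the past, the answer $Ax$ to a query $x\notin V$ has a density on a translate of $W^\perp$. The dimension of this translate exceeds $\dim V+1$, so almost surely $Ax\notin AV+\R\one$. By induction, $\one\notin AV$ throughout. Likewise $\one\notin A^\top W$. Almost surely on the event $A\in\mathcal U$, we therefore have $\hat\beta\notin V$ and $\hat\theta\notin W$. We work on this event in Steps 2 and 3.

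\emph{Step 2: a distant dual point.} Let $\Pi$ be the orthogonal projector onto $(AV+W+\R\one+\R\hat\theta)^\perp$. Since $\sum_j(1-\Pi_{jj})\le k+2$, all but at most $10(k+2)$ indices satisfy $\Pi_{jj}\ge0.9$. Fix such a $j$, and put
\[
v=(\tfrac34-\hat\theta_j)\,\Pi e_j/\Pi_{jj},\qquad\theta'=\hat\theta+v,\qquad A_1=(I-vv^\top/\|v\|^2)A .
\]
For $i\ne j$ we have $\Pi_{ij}^2\le\Pi_{jj}(1-\Pi_{jj})$, so $|\Pi_{ij}|\le\Pi_{jj}/3$. Hence $\theta_j'=3/4$ and $|\theta_i'|\le0.275+0.175<1/2$. The orthogonality relations of $v$ give
\[
A_1\in\mathcal T,\qquad\|A_1\|<2,\qquad A_1\hat\beta=\one,\qquad A_1^\top\theta'=\tfrac14\one .
\]

\emph{Step 3: a consistent matrix for which $b_j$ is needed.} Let $W'=W+\R\theta'$. If $v=w+c\theta'$ with $w\in W$, the inner product with $v$ gives $c=1$, and then $\hat\theta\in W$. So $v\notin W'$. As $\ker A_1^\top=\R v$, the range of $A_1$ and $W'^\perp$ together span $\R^n$. Choose $h$ such that $\nu=A_1h+\frac12e_j$ is orthogonal to $W'$. Since $\hat\beta\notin V$, we can also choose $a\perp V$ with $\ip a{\hat\beta}=1$. For small $\sigma>0$, put
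\[
\beta'=\hat\beta+\sigma h>0,\qquad A_2=A_1-\sigma\,\nu a^\top/\ip a{\beta'} .
\]
Then $A_2\in\mathcal T$, $\|A_2\|<2$, $A_2^\top\theta'=\frac14\one$ and $A_2\beta'+\frac\sigma2e_j=\one$. With the matrix $A_2$, the objective \eqref{eq:lad} at $(\beta',\sigma e_j)$ equals
\[
\ip{\theta'}{A_2\beta'}+\tfrac\sigma4=\ip\one{\theta'}-\tfrac\sigma8 .
\]
But $\theta'$ is dual feasible for the problem with $b_j$ removed, whose value is therefore at least $\ip\one{\theta'}$. Removing $b_j$ strictly increases the optimal value.

\emph{Step 4: conclusion.} Let $\mathcal O_j$ be the set of matrices of norm less than $2$ for which removing $b_j$ strictly increases the optimal value. Both values are continuous in the matrix, since all minimizers lie in the $\ell_1$ ball of radius $4n$. So $\mathcal O_j$ is open, and it has positive conditional probability whenever it meets $\mathcal T$. For a $0$-safe rule, the event that $j$ is discarded and $A\in\mathcal O_j$ has probability zero. Almost surely, every discarded $j$ thus has $\mathcal O_j\cap\mathcal T=\emptyset$. When $A\in\mathcal U$, Steps 2 and 3 leave at most $10(k+2)$ such indices.
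\end{proof}

\paragraph{Related works.}
Identification times for solver iterates are studied in \cite{NSH,Diaz}. These bounds involve constants attached to the unknown solution, so they do not tell the algorithm when identification has occurred. The explicit criteria of \cite{Sao} use the gap safe ball. Column elimination in linear programming \cite{Ye} uses ellipsoids and matrix factorizations.

Our tools have several precedents. Bounding a variable by solving an auxiliary problem is known as bound tightening \cite{GBMW}, and Mangasarian \cite{Man} characterized uniqueness in linear programming by perturbing the cost. Brieden et al.\ \cite{Bri} studied the approximation of diameters from oracles, where the factor $\sqrt{n/\log n}$ is unavoidable. The proof of Theorem~\ref{th:sqrt} adapts the hidden spike argument of that theory. For linear equations, random right-hand sides give constant-free error estimates \cite{SZP}, and random starts make the power method reliable \cite{Dix,KW}. Our two tests are nonlinear counterparts of these ideas. Lemmens, Lins and Nussbaum \cite{LLN} give deterministic certificates that a nonexpansive map has a bounded fixed point set, which take at least $d+1$ evaluations. Conditioning a Gaussian matrix on past products is a standard device \cite{BHSW}. To our knowledge, the restart test, the identification bounds without curvature and the two lower bounds are new.

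\section{Acceleration strategies}

\paragraph{Testing on the reduced problem.}
Discarding $g\in\Z$ replaces $\Omega_g^*$ by an affine function that agrees with it on $C_g$. The reduced dual objective thus coincides with $D$ near $\hat\Theta$, and by concavity it has the same maximizers. Later tests remain safe when run on the reduced problem, so they benefit from earlier eliminations.

\paragraph{Making heuristics safe.}
The aggressive strategy of \cite{NFS} estimates the error from the progress made over recent iterations, and may discard active features. Propositions~\ref{pr:tilt}(i) and~\ref{pr:kick}(i) hold for any center and radius chosen before the random draw. Any such estimate can therefore be submitted for verification, as is done in Theorem~\ref{th:linear}.

\paragraph{Knowing when to stop.}
With PDHG, the restart test also encloses the primal solutions. A group whose distance to $\beta_g^\star$ exceeds the primal radius is certified to differ from $\beta_g^\star$. In the setting of Theorem~\ref{th:linear}, if $\hat\beta_g\ne\beta_g^\star$ for all $g\notin\Z$, every group is eventually decided and the algorithm can stop with the exact support.

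\paragraph{Nonconvex and nonseparable objectives.}
Proposition~\ref{pr:tilt}(i) uses $P_\xi(\beta)$ only as an upper bound on $\sup(D+\ip\xi\cdot)$. It therefore holds for the global maximizers of any function $D$, given such bounds, for instance from branch and bound.

\section{Conclusion}

Safe screening does not require a smooth loss or a known curvature constant. When the dual solution is unique, a few randomized runs of the solver screen all inactive groups at once, in a time governed by the rate of the solver. The price is a small failure probability and a factor $\sqrt n$ in accuracy, and neither can be removed in general. Without uniqueness, the stably inactive features of an $\ell_1$ problem can still be discarded one at a time, and a cost linear in their number can be necessary.

Theorem~\ref{th:sqrt} concerns rules that must be safe for all convex losses. We do not know whether the factor $\sqrt n$ is needed for a fixed explicit loss such as the hinge. We have not evaluated the tests numerically.

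\begin{thebibliography}{99}
\small
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, B.~Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.
\bibitem{Bri} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.
\bibitem{CP} A.~Chambolle, T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.
\bibitem{DSF} C.~Dantas, E.~Soubies, C.~F\'evotte. Expanding boundaries of Gap Safe screening. \emph{JMLR}, 22, 2021.
\bibitem{Diaz} M.~D\'iaz, P.~Izquierdo Lehmann, H.~Lu, J.~Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
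\bibitem{Dix} J.~Dixon. Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.}, 20, 1983.
\bibitem{EVR} L.~El Ghaoui, V.~Viallon, T.~Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific J. Optim.}, 8, 2012.
\bibitem{Fer} O.~Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.
\bibitem{FGS} O.~Fercoq, A.~Gramfort, J.~Salmon. Mind the duality gap: safer rules for the Lasso. \emph{ICML}, 2015.
\bibitem{GBMW} A.~Gleixner, T.~Berthold, B.~M\"uller, S.~Weltge. Three enhancements for optimization-based bound tightening. \emph{J. Global Optim.}, 67, 2017.
\bibitem{HY} B.~He, X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM J. Imaging Sci.}, 5, 2012.
\bibitem{KW} J.~Kuczy\'nski, H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
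\bibitem{LLN} B.~Lemmens, B.~Lins, R.~Nussbaum. Detecting fixed points of nonexpansive maps by illuminating the unit ball. \emph{Israel J. Math.}, 224, 2018.
\bibitem{Man} O.~Mangasarian. Uniqueness of solution in linear programming. \emph{Linear Algebra Appl.}, 25, 1979.
\bibitem{NFGS} E.~Ndiaye, O.~Fercoq, A.~Gramfort, J.~Salmon. Gap Safe screening rules for sparsity enforcing penalties. \emph{JMLR}, 18, 2017.
\bibitem{NFS} E.~Ndiaye, O.~Fercoq, J.~Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709.
\bibitem{NSH} J.~Nutini, M.~Schmidt, W.~Hare. ``Active-set complexity'' of proximal gradient: how long does it take to find the sparsity pattern? arXiv:1712.03577.
\bibitem{Raj} A.~Raj, J.~Olbrich, B.~G\"artner, B.~Sch\"olkopf, M.~Jaggi. Screening rules for convex problems. arXiv:1609.07478.
\bibitem{Sao} H.~Saoud. Explicit criteria for finite-time identification in sparse primal-dual dynamics. arXiv:2610.24163.
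\bibitem{SZP} K.~Smetana, O.~Zahm, A.~Patera. Randomized residual-based error estimators for parametrized equations. \emph{SIAM J. Sci. Comput.}, 41, 2019.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Ye} Y.~Ye. A ``build-down'' scheme for linear programming. \emph{Math. Program.}, 46, 1990.
\end{thebibliography}

\end{document}
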